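# The $\sqrt{T/\log T}$ Price of Performativity in Nondegenerate Games with Coupled Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

In a performative game, the joint decision of the players changes the data from which each of them learns. Yan and Cao (2024) introduced decentralized games of this kind with coupled constraints, and stated $O(T^{3/4})$ bounds on regret and constraint violation. We determine the minimax expected regret for strongly monotone games with smooth costs, bounded gradients, a known interior feasible point, and a nondegenerate variational stable equilibrium. With $n\ge3$ players, performative strength $\varepsilon\le 1$ and known horizon $T$, it is
$$\Theta\Big(\varepsilon\,n\sqrt{T/(n+\log T)}\Big),$$
provided that $n$ and $1/\varepsilon$ are at most $T^{1/16}$. For fixed $n$, regret $O(\log T)$ is attainable if either performativity or the coupled constraint is removed. The lower bound applies to the larger of regret and violation, and holds even for centralized algorithms that know the costs. The upper bound is attained by a decentralized algorithm that is feasible in every round and uses signed weights to imitate less noisy gradients. We also obtain the rates under Hölder regularity, and the optimal trade-off between regret and distance to equilibrium.

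## 1 Introduction

Deploying a decision often changes the population on which it is evaluated. Performative prediction (PP) models this with a distribution that depends on the decision (Perdomo et al., 2020). When several decision makers compete, a natural target is a performatively stable equilibrium (PSE), that is, an equilibrium of the game generated by its own data.

Yan and Cao (2024) study players who also share constraints, such as a market capacity, and who communicate only with neighbors. They measure each player's regret against the PSE and state a bound of order $T^{3/4}$. This is also the order known to them without performativity, so they conclude that the performative effect does not worsen the order of their guarantee.

Their proof bounds regret by the distance to the PSE. Even with the parametric mean squared error $n/t$ in round $t$, this route gives only $\sqrt{nT}$. *Is that the true limit? Does performativity change the optimal order? How does the answer depend on the number of players?* We answer these questions for expected regret in strongly monotone games with bounded gradients, a known interior feasible point, and a nondegenerate PSE. Our contributions are as follows.

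- **A lower bound.** We construct games with quadratic costs, one linear constraint and performative strength at most $\varepsilon$. In the parameter range of the abstract, every algorithm incurs regret or violation $\Omega(\varepsilon n\sqrt{T/(n+\log T)})$ in one of them.

- **A matching algorithm.** For smooth costs and a known horizon, a decentralized algorithm attains this rate with no violation. The order $\sqrt{nT}$ can therefore be improved exactly when $n=o(\log T)$. For fixed $n$, the algorithm can also be tuned to have regret $O(\log T)$ when $\varepsilon=0$ or when there is no coupled constraint. The polynomial growth comes from the two features together.

- **Extensions.** Under Hölder regularity of order $\beta\in[1,2)$, the rate for fixed $n\ge3$ and fixed strength is $T(T\log T)^{-\beta/2}$. For $\beta=1$, limiting the cumulative squared distance to the PSE to $V$ replaces $\log T$ by $\log V$, in the range of Corollary 5.2. The full logarithmic gain thus requires playing polynomially farther from equilibrium than one otherwise could.

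**Related Work:** Narang et al. (2023) prove mean squared error $O(1/t)$ in performative games without coupled constraints. Lu et al. (2020) and Du and Meng (2025) give sublinear regret bounds for time-varying constrained games, with different benchmarks. We know of no published lower bound for the regret of Yan and Cao, and no published $o(\sqrt T)$ guarantee for it under binding coupled constraints and Lipschitz distribution maps. Our methods draw on nonsmooth functional estimation and signed Monte Carlo sampling. Appendix A gives these credits.

## 2 Problem Formulation

There are $n\ge2$ players. Player $i$ has a decision $\theta_i\in\Omega_i\subset\mathbb R^d$, a cost $J_i(\xi_i;\theta)$, and a vector-valued constraint function $g_i(\theta_i)$. Only player $i$ knows $\Omega_i$, $J_i$ and $g_i$. Put
$$\Omega=\textstyle\prod_i\Omega_i,\qquad K=\{\theta\in\Omega:\sum_i g_i(\theta_i)\preceq0\}.$$

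In round $t\le T$, the players deploy $\theta^t\in\Omega$. Player $i$ then observes $\xi_i^t\sim\mathcal D_i(\theta^t)$, where the map $\mathcal D_i$ is unknown. Given $\theta^t$, the samples are independent of each other and of the past. In each round, neighbors in a connected graph may exchange real vectors. The horizon $T\ge3$ is known, and local computation is unrestricted. Vector norms are Euclidean and matrix norms are operator norms.

Define the pseudogradient under the data generated by $\theta'$, and its diagonal, by
$$F(\theta;\theta')=\big(\mathbb E_{\xi_i\sim\mathcal D_i(\theta')}\nabla_{\theta_i}J_i(\xi_i;\theta)\big)_{i\le n},\qquad F(\theta)=F(\theta;\theta).$$

**Assumption 2.1.** The map $F$ is $\mu$-strongly monotone and $L$-Lipschitz on $\Omega$, where $0<\mu<L$. Each $J_i$ is convex in $\theta_i$. Its gradient $\nabla_{\theta_i}J_i$ is $L$-Lipschitz in $\theta_i$ and has norm at most $G$.

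**Assumption 2.2.** Each $\Omega_i$ is closed and convex, and its points have norm at most $B$. The components of each $g_i$ are convex and differentiable. The set $K$ contains the ball of radius $1/B$ about a known point $\theta^\circ$.

By Facchinei and Pang (2003, Theorem 2.3.3), exactly one $\theta^*\in K$ satisfies
$$\langle F(\theta^*),\theta-\theta^*\rangle\ge0\quad\text{for all }\theta\in K.\tag{1}$$
This is the variational PSE, at which all players have the same multiplier. It is the equilibrium targeted in Section 4 of Yan and Cao, and we call it the PSE.

Let $P_K$ be the projection onto $K$. Set $\eta=\mu/L^2$ and $z^*=\theta^*-\eta F(\theta^*)$, so that $P_K(z^*)=\theta^*$.

**Assumption 2.3 (Nondegeneracy).** There is a matrix $M$ with $\|M\|\le1$ such that
$$\|P_K(z)-\theta^*-M(z-z^*)\|\le H\|z-z^*\|^2\quad\text{for all }z.$$

For polyhedral $K$, this follows from strict complementarity, meaning that $-F(\theta^*)$ lies in the relative interior of the normal cone at $\theta^*$. In that case $P_K$ is affine on a ball of some radius $r_0$ about $z^*$, and $H=2/r_0$ works.

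**Assumption 2.4.** There are $\beta\in[1,2)$, $\rho\in[0,2L]$, and a matrix $A$ with $\|A\|\le L$ and $\langle Av,v\rangle\ge\mu\|v\|^2$ for all $v$, such that
$$\|F(\theta)-F(\theta^*)-A(\theta-\theta^*)\|\le\rho\|\theta-\theta^*\|^\beta+H\|\theta-\theta^*\|^2\quad\text{for all }\theta\in K.$$

This assumption excludes no game, since it always holds with $A=\mu I$, $\beta=1$ and $\rho=2L$. For smooth costs, $\rho$ measures performativity. In the notation of Yan and Cao, with smoothness constants $L_i$, sensitivities $\varepsilon_i$ and influence weights $p_{ij}$, define the *performative strength*
$$\varepsilon=\Big(\sum_iL_i^2\varepsilon_i^2\max_jp_{ij}\Big)^{1/2}.$$
Their Appendix B shows that $\|F(\theta;\theta)-F(\theta;\theta^*)\|\le\varepsilon\|\theta-\theta^*\|$. We call the costs *smooth* if $F(\cdot\,;\theta^*)$ is $\mu$-strongly monotone and $L$-Lipschitz, and has a $2H$-Lipschitz Jacobian. Taking $A$ to be this Jacobian at $\theta^*$ gives Assumption 2.4 with $\beta=1$ and $\rho=\varepsilon$, for $\varepsilon\le 2L$.

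The regret and the constraint violation are those of Yan and Cao:
$$\mathcal R_i=\sum_{t=1}^T\mathbb E_{\xi_i\sim\mathcal D_i(\theta^*)}\big[J_i(\xi_i;\theta_i^t,\theta^*_{-i})-J_i(\xi_i;\theta^*)\big],\qquad \mathcal R_g=\Big\|\Big[\sum_{t=1}^T\sum_{i=1}^n g_i(\theta_i^t)\Big]_+\Big\|.$$
Both depend on the random trajectory. We study
$$\mathcal R=\max\{\mathbb E\mathcal R_1,\dots,\mathbb E\mathcal R_n,\mathbb E\mathcal R_g\},\qquad \mathcal V=\sum_{t=1}^T\mathbb E\|\theta^t-\theta^*\|^2 .$$

Let $\mathcal C(n,\rho,\beta)$ be the class of games satisfying Assumptions 2.1–2.4 with $d=1$, $\mu=1/2$, $L=G=B=2$ and $H=32$. The lower bound is proved within this class. The upper bound allows arbitrary constants.

## 3 Lower Bound for the PP-Game

### 3.1 Construction

Let $n\ge3$, $\Omega_i=[-1,1]$ and $J_i(\xi_i;\theta)=\frac12\theta_i^2-\xi_i\theta_i$. The only coupled constraint is $\theta_1+\theta_2\le0$. Write $y=(\theta_3,\dots,\theta_n)$. Given a function $f$ and a vector $a=(a_3,\dots,a_n)$, the game $\Gamma_a$ has data
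$$\xi_1=\tfrac12+\rho f(y),\qquad \xi_2=\tfrac12-\rho f(y),\qquad \xi_j\in\{-1,1\}\ \text{with mean }a_j\quad(j\ge3).\tag{2}$$
For the choices of $f$ and $a$ in Appendix B, its PSE is $(\rho f(a),-\rho f(a),a)$.

Players 1 and 2 divide a scarce resource, and the other players' decisions shift the correct division. Because the constraint binds, a player who receives too little loses at first order. Small regret for both players therefore requires an estimate of $f(a)$ with small *bias*.

### 3.2 Regret of Arbitrary Algorithms

**Theorem 3.1.** *Let $3\le n\le D\le T$ be integers, let $\rho\in(0,1]$, and let $\beta\in[1,2)$. There are a function $f$ and a finite set $\mathcal P\ni0$ with the following properties.*

*(i) For each $a\in\mathcal P$, the game $\Gamma_a$ belongs to $\mathcal C(n,\rho,\beta)$, has smooth costs, and has performative strength at most $\rho$.*

*(ii) Consider any algorithm, even a centralized and randomized one that knows everything except $a$. If $\mathcal V\le V$ in the game $\Gamma_0$, then*
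$$\max_{a\in\mathcal P}\mathcal R(\Gamma_a)\ \ge\ c_0\,\rho\,T\Big(\frac{n^2}{DT}\Big)^{\beta/2}-2^{-D}\sqrt{TV},\qquad c_0=\frac1{24\cdot144^2}.\tag{3}$$

Appendix B contains the proof. Every algorithm has $\mathcal V\le4nT$ in these games. Hence, unless $\rho$ is very small, a degree $D$ of order $n+\log T$ makes the last term of (3) negligible.

## 4 Computation of the PSE with Optimal Regret

### 4.1 Algorithm Development

The algorithm combines three devices.

**Signed samples.** Let
$$\varphi(\omega)=\begin{cases}1-6\omega^2+6|\omega|^3,&|\omega|\le\frac12,\\ 2(1-|\omega|)_+^3,&|\omega|>\frac12,\end{cases}\qquad \psi(u)=\frac3{8\pi}\Big(\frac{\sin(u/4)}{u/4}\Big)^4 .$$
The Jackson kernel $\psi$ is a probability density with characteristic function $\varphi$. It has mean $0$ and variance $12$.

Suppose that $Y_1,Y_2,\dots$ are i.i.d. in $[-G,G]$. Given $b,k\ge1$, put $h=G/\sqrt{bk}$ and draw $N\sim\mathrm{Poisson}(b)$ independently. Form the real function
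$$\widehat\psi(x)=\frac1{2\pi h}\int_{-1}^1\varphi(\omega)\,e^{-\mathrm i\omega x/h}\prod_{l=1}^N\Big(1+\frac{\mathrm i\omega Y_l}{bh}\Big)d\omega.\tag{4}$$
Draw $X$ from the density $|\widehat\psi|/\|\widehat\psi\|_1$, and set $w=\|\widehat\psi\|_1\operatorname{sgn}\widehat\psi(X)$. We call $(X,w)$ a *$(b,k)$-signed sample*.

When expectations are weighted by $w$, the variable $X$ has mean $\mathbb EY_1$ and variance $12G^2/(bk)$. About $b$ observations thus act like order $bk$ observations. The price is a weight with $\mathbb Ew^2\le e^{c_1k}$, where $c_1$ is the absolute constant in Lemma C.1.

**Feasible deployment.** In $\tau=O(n^3\log(nT))$ rounds, the players can broadcast one vector each and then compute a feasible approximation $\Pi(z)$ of $P_K(z)$ (Lemma C.2). They keep their current decisions while doing so.

**Compensation.** The first part of the horizon produces an estimate $\widehat z$ of $z^*$ with small bias. The remaining rounds are chosen so that the points to which $\Pi$ is applied average exactly to $\widehat z$.

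Fix $\gamma\in[0,1]$ and define
$$q=\sqrt{1-\mu^2/L^2},\qquad r=q^{1/4},\qquad m=\Big\lceil\frac{\log T}{\log(1/r)}\Big\rceil,\qquad k=\frac{(1-r)\gamma\log T}{c_1nd}.$$
For $0\le j\le m$, define
$$b_j=\Big\lceil\frac{(1-r)Tr^j}{8d}\Big\rceil,\qquad k_j=kr^j,\qquad \ell_j=d\,(2b_j+\lceil\log T\rceil)+\tau .$$
Let $T_1=\sum_j\ell_j$, and let $s$ be the least $j\ge0$ with $k_j<1$. Since $k_m\le(\log T)/T$, we have $s\le m$. If $T_1>T/2$, the players deploy $\theta^\circ$ in every round. Otherwise they proceed as follows.

**Algorithm 1: Decentralized Gradient Play with Signed Weights**

1. Set $z_{m+1}=\theta^\circ$.
2. For $j=m,m-1,\dots,0$, deploy $\Pi(z_{j+1})$ for $\ell_j$ rounds.
   - Begin with $d$ blocks of $2b_j+\lceil\log T\rceil$ rounds. In block $l$, each player records coordinate $l$ of its sampled gradient.
   - If $j\ge s$, each player averages the first $b_j$ values in each block and assigns weight $1$. If $j<s$, it forms a $(b_j,k_j)$-signed sample from each block, with $N$ capped at the block length.
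   - In the last $\tau$ rounds, broadcast the results. Let $X_j\in\mathbb R^{nd}$ collect the estimates, and let $w_j$ be the product of their $nd$ weights. Set $z_j=\Pi(z_{j+1})-\eta X_j$ and compute the next decision.
3. In the remaining $T-T_1$ rounds, deploy $\Pi(z^\dagger)$, where
$$\widehat z=z_s+\Big(\prod_{j=0}^mw_j\Big)(z_0-z_s),\qquad z^\dagger=\frac{T\widehat z-\sum_{j=0}^m\ell_jz_{j+1}}{T-T_1}.$$

The algorithm does not need $\rho$, $\beta$ or $H$.

### 4.2 Performance Analysis

**Theorem 4.1.** *Under Assumptions 2.1–2.4, for every $\gamma\in[0,1]$, Algorithm 1 deploys only points of $K$, so that $\mathcal R_g=0$. For every player $i$,*
$$|\mathbb E\mathcal R_i|\le C\rho\,T\Big(\frac{n^2}{T(n+\gamma\log T)}\Big)^{\beta/2}+Cn^5T^\gamma\log T,\qquad \mathcal V\le Cn^5T^\gamma\log T.$$
*The constant $C$ depends only on $d,\mu,L,G,B,H$. If $K=\Omega$, the term containing $\rho$ can be omitted.*

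Appendix C contains the proof. For fixed $n$, the choice $\gamma=1/4$ gives regret $O(\sqrt{T/\log T})$ under Assumptions 2.1–2.3 alone. The choice $\gamma=0$ gives $O(\log T)$ if the costs are smooth and $\varepsilon=0$. It also gives $O(\log T)$ if there is no coupled constraint.

## 5 Minimax Rates

The two theorems match. The following consequences are proved in Appendix D.

**Corollary 5.1.** *Fix $\beta\in[1,2)$ and let $\kappa=(2-\beta)/16$. For all sufficiently large $T$, all $3\le n\le T^\kappa$ and all $T^{-\kappa}\le\rho\le1$,*
$$\inf_{\text{algorithms}}\ \sup_{\mathcal C(n,\rho,\beta)}\mathcal R\ \asymp\ \rho\,T\Big(\frac{n^2}{T(n+\log T)}\Big)^{\beta/2}.$$
*The constants depend only on $\beta$. For $\beta=1$, the same rate holds on the subclass with smooth costs and performative strength at most $\rho$.*

**Corollary 5.2.** *Fix $\rho\in(0,1]$. Let $T$ be sufficiently large, let $n\ge3$, and suppose that $(n^5\log T)^3\le V\le\sqrt T$. Among algorithms that guarantee $\mathcal V\le V$ throughout $\mathcal C(n,\rho,1)$,*
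$$\inf\ \sup_{\mathcal C(n,\rho,1)}\mathcal R\ \asymp\ \rho\,n\sqrt{\frac{T}{n+\log V}} .$$

For example, with fixed $n$ and $V=\log^4T$, the optimal order is $\sqrt{T/\log\log T}$.

**Conclusions:** For smooth nondegenerate games with a fixed number $n\ge3$ of players and coupled constraints, any fixed positive performative strength raises the minimax expected regret from $O(\log T)$ to $\Theta(\sqrt{T/\log T})$. The guarantee concerns expectation, and we make no claim about individual runs. We have not treated degenerate equilibria, or optimized the lower-order term and the dependence on $d$ and $L/\mu$.

## A Related Work

The closest algorithmic results concern bias in stochastic approximation. Asi et al. (2021) estimate a strongly convex minimizer with bias $\delta$ at logarithmic expected cost. Their worst-case cost is of order $\delta^{-2}$, so under a hard budget of $T$ rounds their bias bound is of order $T^{-1/2}$. Zhang and Xie (2026) show that nondifferentiable contractions can have bias of order the square root of the stepsize. They cancel its leading asymptotic term by extrapolation when the operator is directionally differentiable. Inequality (C7) below gives bias $O((T\log T)^{-1/2})$ in fixed dimension, under a hard budget and uniformly over Lipschitz strongly monotone maps.

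Logarithmic gains from polynomial and Fourier approximation are well known in functional estimation (Lepski et al., 1999; Cai and Low, 2011; Jiao et al., 2015). Doss and Sethuraman (1989) showed that bias reduction can force the variance to diverge. Our lower bound uses the classical dimension count for multivariate polynomial approximation (see Newman and Shapiro, 1964, for the dependence on dimension). Packings also underlie minimax risk bounds for Hölder functionals (Koltchinskii and Li, 2023).

Formula (4) combines a deconvolution kernel (Stefanski and Carroll, 1990) with the Poisson estimator of an exponential (see Beskos et al., 2006). Multiplying signed weights along a noisy computation is the idea behind probabilistic error cancellation (Temme et al., 2017). Holding a decision fixed over growing batches resembles the lazy deployment of Mendler-Dünner et al. (2020). Our contribution is to use these tools along an adaptive fixed-point iteration, to convert its bias into regret with feasible play, and to prove that the result is optimal in $T$, $n$ and $\rho$ together.

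## B Proof of the Lower Bound

**Choice of $\mathcal P$ and $f$.** Put
$$n'=n-2,\qquad R=\tfrac14\sqrt{D/T}\le\tfrac14,\qquad \delta=\frac{n'R}{12D}=\frac{n'}{48\sqrt{DT}}\le1 .$$
Let $\mathcal P$ be a maximal $2\delta$-separated subset of $\{a\in\mathbb R^{n'}:\|a\|\le R\}$ that contains $0$. The balls of radius $2\delta$ about its points cover the ball of radius $R$. Comparing volumes and using $D\ge n'$,
$$|\mathcal P|\ge\Big(\frac{6D}{n'}\Big)^{n'}>\Big(\frac{e(D+n')}{n'}\Big)^{n'}\ge\binom{D+n'}{n'} .$$
The last number is the dimension of the space of polynomials of degree at most $D$ in $n'$ variables. Hence there are reals $(\lambda_a)_{a\in\mathcal P}$ with
$$\sum_a|\lambda_a|=1,\qquad \sum_a\lambda_ap(a)=0\quad\text{whenever }\deg p\le D.\tag{B1}$$

Define
$$f(y)=\frac{\delta^\beta}8\sum_{a\in\mathcal P}\operatorname{sgn}(\lambda_a)\Big(1-\frac{\|y-a\|^2}{\delta^2}\Big)_+^2 .$$
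At most one summand is nonzero at any point. The function $(1-\|u\|^2)_+^2$ is continuously differentiable, with gradient norm at most $2$. Its Hessian has norm at most $8$ off the unit sphere. Therefore $|f|\le\delta^\beta/8$, $f$ is $\frac14$-Lipschitz, and $\nabla f$ is $\delta^{\beta-2}$-Lipschitz. Also $\nabla f$ vanishes on $\mathcal P$. Treating $\|y-a\|\le\delta$ and $\|y-a\|>\delta$ separately gives the first of the following relations, and the second is immediate:
$$|f(y)-f(a)|\le\tfrac12\|y-a\|^\beta\quad(a\in\mathcal P),\qquad \sum_a\lambda_af(a)=\frac{\delta^\beta}8.\tag{B2}$$

**Proof of (i).** In $\Gamma_a$,
$$F(\theta)=\theta-\big(\tfrac12+\rho f(y),\ \tfrac12-\rho f(y),\ a\big).$$
The subtracted map is Lipschitz with constant $\sqrt2\rho/4<1/2$, and $|\theta_i-\xi_i|\le2$. So Assumption 2.1 holds. Assumption 2.2 holds with $\theta^\circ=(-\frac12,-\frac12,0,\dots,0)$.

The point $\theta^*=(\rho f(a),-\rho f(a),a)$ has coordinates in $[-\frac14,\frac14]$. It satisfies (1), because $F(\theta^*)=(-\frac12,-\frac12,0,\dots,0)$.

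Since $\eta=1/8$, we have $z^*=\theta^*+(\frac1{16},\frac1{16},0,\dots,0)$. If $\|z-z^*\|\le1/16$, then $z_1+z_2>0$, and the orthogonal projection of $z$ onto $\{\theta_1+\theta_2=0\}$ lies in $\Omega$. That projection therefore equals $P_K(z)$. Thus Assumption 2.3 holds with $H=32$. Assumption 2.4 holds with $A=I$ by (B2).

The Jacobian of $F(\cdot\,;\theta^*)$ is $I$, so the costs are smooth. In the notation of Yan and Cao, take $L_i=1$, $p_{ij}=1/n'$ for $i\le2<j$, $\varepsilon_1=\varepsilon_2=\rho\sqrt{n'}/4$, and $\varepsilon_j=0$ for $j\ge3$. Then $\varepsilon=\sqrt2\rho/4\le\rho$.

**Proof of (ii).** We first show that regret controls bias. For $i=1,2$, put $e_i^t=\theta_i^t-\theta_i^*$. Direct substitution gives
$$\mathcal R_i=\tfrac12\sum_t\big((e_i^t)^2-e_i^t\big),\qquad \mathcal R_g\ge\sum_t(e_1^t+e_2^t).$$
Each of $\mathbb E\sum_te_1^t$ and $\mathbb E\sum_te_2^t$ is therefore at least $-2\mathcal R$, and their sum is at most $\mathcal R$. With $\bar\theta_1=T^{-1}\sum_t\theta_1^t$, we obtain
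$$|\mathbb E_a\bar\theta_1-\rho f(a)|\le3\mathcal R(\Gamma_a)/T.\tag{B3}$$

We next show that $\mathbb E_a\bar\theta_1$ is close to a polynomial of degree at most $D$. By (2), the samples of players 1 and 2 are known functions of the decisions. The trajectory is thus determined by the algorithm's internal randomness and the independent signs $\xi=(\xi_j^t)_{j\ge3,\,t\le T}$, through a rule that does not involve $a$.

Let $\chi(\xi)$ be the average of $\bar\theta_1-\rho f(0)$ over the internal randomness. Expand it as $\chi=\sum_U\widehat\chi(U)\prod_{(j,t)\in U}\xi_j^t$. The signs are uniform when $a=0$, so Parseval's identity and Jensen's inequality give $\sum_U\widehat\chi(U)^2\le V/T$. For every $a$,
$$\mathbb E_a\bar\theta_1=\rho f(0)+\sum_U\widehat\chi(U)\prod_{(j,t)\in U}a_j .$$
Let $p(a)$ be the part of this expression of degree at most $D$. For $a\in\mathcal P$ we have $T\|a\|^2\le D/16$, and hence
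$$\sum_{|U|>D}\ \prod_{(j,t)\in U}a_j^2\le\sum_{l>D}\frac{(T\|a\|^2)^l}{l!}\le\sum_{l>D}\Big(\frac{eD}{16\,l}\Big)^l\le4^{-D}.$$
By Cauchy–Schwarz, $|\mathbb E_a\bar\theta_1-p(a)|\le2^{-D}\sqrt{V/T}$. Together with (B1)–(B3), this gives
$$\frac{\rho\delta^\beta}8=\sum_a\lambda_a\big(\rho f(a)-p(a)\big)\le\frac3T\max_a\mathcal R(\Gamma_a)+2^{-D}\sqrt{V/T}.$$
Since $n'\ge n/3$, we have $\delta\ge n/(144\sqrt{DT})$, and (3) follows. ∎

## C Analysis of the Algorithm

Throughout, $C$ denotes constants that depend only on $d,\mu,L,G,B,H$. The proof rests on two lemmas.

**Lemma C.1.** *There is an absolute constant $c_1\ge1$ with the following property. Take $p$ independent $(b,k)$-signed samples, from sequences with means $\alpha_1,\dots,\alpha_p$. Let $X\in\mathbb R^p$ collect their values, and let $w$ be the product of their weights. Then*
$$|w|\ge1,\qquad \mathbb Ew^2\le e^{c_1pk},\qquad \mathbb E\big[w^2\|X-\alpha\|^2\big]\le ph^2e^{c_1pk}.$$
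*For every Borel function $\phi$ of at most quadratic growth,*
$$\mathbb E[w\,\phi(X)]=\int\phi(\alpha+hu)\prod_{l=1}^p\psi(u_l)\,du .$$

**Lemma C.2.** *There is a deterministic map $\Pi:\mathbb R^{nd}\to K$ with $\Pi(\theta^\circ)=\theta^\circ$ such that, for all $z$,*
$$\|\Pi(z)-\theta^*\|\le\|z-z^*\|+\tfrac1T,\qquad \|\Pi(z)-\theta^*-M(z-z^*)\|\le(H+2)\|z-z^*\|^2+\tfrac1T.\tag{C1}$$
*One broadcast by all players, followed by one evaluation of $\Pi$ at a commonly known point, takes at most $\tau=\lceil C_0n^3\log(nT)\rceil$ rounds. Here $C_0\ge1$ depends only on $d,\mu,L,G,B$.*

We now prove Theorem 4.1. Feasibility holds because $\Pi$ takes values in $K$.

**Step 0: Reductions.** Every trajectory satisfies
$$|\mathcal R_i|\le2GBT,\qquad \sum_t\|\theta^t-\theta^*\|^2\le4B^2nT.\tag{C2}$$
The schedule satisfies $T_1\le T/4+Cn^3\log T\,\log(nT)$. If $T_1>T/2$, it follows that $\log(nT)\le Cn$, and then that $T\le Cn^4\log T$. In this case (C2) proves the theorem. We may therefore assume $T_1\le T/2$. This implies $n\le T$ and $\tau\le Cn^3\log T$.

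For $N\sim\mathrm{Poisson}(b)$, Markov's inequality gives
$$\mathbb P(N>2b+\log T)\le e^{(e-1)b-2b}/T\le1/T.$$
Consider a run in which the Poisson counts are not capped, and any missing independent samples are supplied at no cost. It agrees with the actual run outside an event of probability at most $nd(m+1)/T$. By (C2), the expectations in the theorem differ between the two runs by at most $Cn^2\log T$. We analyze the uncapped run.

**Step 1: One iteration.** Put $S(z)=\Pi(z)-\eta F(\Pi(z))$ and $\zeta_j=X_j-F(\Pi(z_{j+1}))$. Then
$$z_j=S(z_{j+1})-\eta\zeta_j .$$
The map $S$ is bounded. Since $1-2\eta\mu+\eta^2L^2=q^2$, both $I-\eta F$ and $I-\eta A$ are $q$-Lipschitz. Hence (C1) and Assumption 2.4 give
$$\|S(z)-z^*\|\le q\|z-z^*\|+1/T,\tag{C3}$$
$$\|S(z)-z^*-(I-\eta A)M(z-z^*)\|\le C\big(\rho\|z-z^*\|^\beta+\|z-z^*\|^2+1/T\big).\tag{C4}$$
We will also use $q=r^4$, $r/T<r^m\le1/T$, and $\|z_{m+1}-z^*\|\le C\sqrt n$.

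**Step 2: Second moments.** Let $\mathcal F_{j+1}$ be the history before stage $j$. Put $W_j=w_j\cdots w_m$ and $W_{m+1}=1$. Let $\Lambda_j=e^{c_1ndk_j}$ for $j<s$, and $\Lambda_j=1$ for $j\ge s$. The choice of $k$ gives $\prod_j\Lambda_j\le T^\gamma$.

Given $\mathcal F_{j+1}$, the $nd$ estimates in stage $j$ are independent, because they come from different players or disjoint blocks. Lemma C.1 for $j<s$, and the variance of a sample mean for $j\ge s$, give
$$\mathbb E[w_j^2\mid\mathcal F_{j+1}]\le\Lambda_j,\qquad \mathbb E[w_j^2\|\zeta_j\|^2\mid\mathcal F_{j+1}]\le\Lambda_j\,ndG^2/b_j .$$
In particular, $\mathbb EW_j^2\le\Lambda_j\cdots\Lambda_m$. Define
$$u_j=\Big(\frac{\mathbb E[W_j^2\|z_j-z^*\|^2]}{\Lambda_j\cdots\Lambda_m}\Big)^{1/2}.$$
By (C3) and Minkowski's inequality,
$$u_j\le qu_{j+1}+C\sqrt{n/(Tr^j)},\qquad u_{m+1}\le C\sqrt{n/(Tr^{m+1})}.$$
Since $qr^{-1/2}<1$, it follows that $u_j^2\le Cn/(Tr^j)$. As $|W_j|\ge1$,
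$$\mathbb E\|z_j-z^*\|^2\le\mathbb E[W_j^2\|z_j-z^*\|^2]\le\frac{CnT^\gamma}{Tr^j}.\tag{C5}$$

Put $\bar k=\max\{1,k\}\le\log T$. The definition of $s$ gives $r^{-s}\le\bar k/r$. Moreover $W_s=1$, so $\mathbb E\|z_s-z^*\|^2=u_s^2$. Write
$$\widehat z-z^*=(1-W_0)(z_s-z^*)+W_0(z_0-z^*).$$
Using $\mathbb E[W_0^2\mid\mathcal F_s]\le T^\gamma$ for the first term and (C5) for the second, we obtain
$$\mathbb E\|\widehat z-z^*\|^2\le CnT^{\gamma-1}\log T.\tag{C6}$$

**Step 3: Bias.** We compare the weighted iteration with an ordinary Markov chain that has less noise. For $j\ge s$, let $\nu_j(\cdot\mid z)$ be the law of $\zeta_j$ when $z_{j+1}=z$. For $j<s$, let it be the law of $G/\sqrt{b_jk_j}$ times a vector of $nd$ independent variables with density $\psi$.

Each $\nu_j$ is a probability measure with mean zero. Put $\Delta=\sqrt{n/(T\bar k)}$. Since $\max\{1,k_j\}\ge\bar kr^j$, the second moment of $\nu_j$ is at most
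$$\frac{12\,ndG^2}{b_j\max\{1,k_j\}}\le C\Delta^2r^{-2j}.$$
Define $\widetilde z_{m+1}=\theta^\circ$ and $\widetilde z_j=S(\widetilde z_{j+1})-\eta\widetilde\zeta_j$, where $\widetilde\zeta_j\sim\nu_j(\cdot\mid\widetilde z_{j+1})$.

For linear or bounded $\phi$, we have
$$\mathbb E[w_j\phi(z_j)\mid\mathcal F_{j+1}]=\int\phi\big(S(z_{j+1})-\eta\zeta\big)\,\nu_j(d\zeta\mid z_{j+1}).$$
This holds by definition for $j\ge s$, and by Lemma C.1 for $j<s$. The right side is a bounded function of $z_{j+1}$. Applying the identity successively for $j=0,1,\dots,m$ gives $\mathbb E[W_0z_0]=\mathbb E\widetilde z_0$. All the products involved are integrable by Step 2. Taking $\phi=1$ gives $\mathbb E[W_0\mid\mathcal F_s]=1$. Consequently,
$$\mathbb E\widehat z=\mathbb E[W_0z_0]=\mathbb E\widetilde z_0 .$$

Let $v_j=(\mathbb E\|\widetilde z_j-z^*\|^2)^{1/2}$. Since $\bar k\le T$, we have $\Delta\ge\sqrt n/T$. Thus (C3) gives
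$$v_j\le qv_{j+1}+C\Delta r^{-j},\qquad v_{m+1}\le C\Delta r^{-m-1}.$$
As $q/r<1$, we get $v_j\le C\Delta r^{-j}$.

Now take expectations in the recursion for $\widetilde z_j$. The noise has mean zero and $\|(I-\eta A)M\|\le q$. By (C4) and Jensen's inequality,
$$\|\mathbb E\widetilde z_j-z^*\|\le q\|\mathbb E\widetilde z_{j+1}-z^*\|+C\big(\rho v_{j+1}^\beta+v_{j+1}^2+1/T\big).$$
Iterate this bound, using $\sum_jq^jr^{-2j}\le1/(1-r^2)$ and $q^{m+1}\le1/T$. The result is
$$\|\mathbb E\widehat z-z^*\|\le C\big(\rho\Delta^\beta+n/T\big),\qquad\text{where}\quad\Delta^2\le\frac{Cn^2}{T(n+\gamma\log T)}.\tag{C7}$$

**Step 4: Regret.** Write $\theta^t=\Pi(x^t)$, where $x^t=z_{j+1}$ during stage $j$ and $x^t=z^\dagger$ for $t>T_1$. By construction,
$$\sum_{t=1}^T(x^t-z^*)=T(\widehat z-z^*).\tag{C8}$$
We have $\ell_j\le C(Tr^j+\tau)$ and $\sum_{j\le m}(Tr^j)^{-1}\le C$. Hence (C5) gives
$$Q_1:=\sum_{t\le T_1}\mathbb E\|x^t-z^*\|^2\le CnT^\gamma(m+1+\tau)\le Cn^4T^\gamma\log T.$$
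By (C8), Cauchy–Schwarz and $T_1\le T/2$,
$$(T-T_1)\,\mathbb E\|z^\dagger-z^*\|^2\le4T\,\mathbb E\|\widehat z-z^*\|^2+2Q_1 .$$
Together with (C6) and (C1), this yields
$$Q:=\sum_{t\le T}\mathbb E\|x^t-z^*\|^2\le Cn^4T^\gamma\log T,\qquad \mathcal V\le2Q+2 .$$
By (C1) and (C8),
$$\Big\|\sum_t\mathbb E(\theta^t-\theta^*)-TM(\mathbb E\widehat z-z^*)\Big\|\le(H+2)Q+1.\tag{C9}$$
Let $F_i$ denote the $i$th block of $F$. Since $\nabla_{\theta_i}J_i$ is $L$-Lipschitz in $\theta_i$,
$$\Big|\mathbb E\mathcal R_i-\Big\langle F_i(\theta^*),\sum_t\mathbb E(\theta_i^t-\theta_i^*)\Big\rangle\Big|\le\frac L2\sum_t\mathbb E\|\theta_i^t-\theta_i^*\|^2.\tag{C10}$$
Therefore $|\mathbb E\mathcal R_i|\le GT\|\mathbb E\widehat z-z^*\|+C(Q+1)$. Substituting (C7) proves the regret bound.

Finally, suppose that $K=\Omega$. Apply (1) to $P_K(z^*+tv)$ and let $t\to0$ from both sides. By Assumption 2.3, $\langle F(\theta^*),Mv\rangle=0$ for every $v$. Summing (C10) over $i$ and using (C9) then gives $\sum_i\mathbb E\mathcal R_i\le C\sqrt n\,(Q+1)$. By (1) and convexity, $\theta_i^*$ minimizes over all of $\Omega_i$ the expected cost that defines $\mathcal R_i$. Every $\mathcal R_i$ is therefore nonnegative, and each $\mathbb E\mathcal R_i$ obeys the same bound as the sum. ∎

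### C.1 Proof of Lemma C.1

First take $p=1$. Define the random entire function $Z$ and the rescaled kernel $\Psi$ by
$$Z(\omega)=e^{-\mathrm i\omega\alpha/h}\prod_{l=1}^N\Big(1+\frac{\mathrm i\omega Y_l}{bh}\Big),\qquad \Psi(u)=h\widehat\psi(\alpha+hu)=\frac1{2\pi}\int\varphi(\omega)Z(\omega)e^{-\mathrm i\omega u}\,d\omega .$$
The function $\Psi$ is real, because $Z(-\omega)=\overline{Z(\omega)}$ for real $\omega$.

For bounded i.i.d. variables $U_l$ independent of $N$, we have $\mathbb E\prod_{l\le N}U_l=\exp(b(\mathbb EU_1-1))$. Apply this to the factors of $Z$ and to their squared moduli. The terms linear in $\omega$ cancel against the exponential prefactor. For every complex $\omega$, this gives
$$\mathbb EZ(\omega)=1,\qquad \mathbb E|Z(\omega)|^2=\exp\Big(\frac{|\omega|^2\,\mathbb EY_1^2}{bh^2}\Big)\le e^{k|\omega|^2}.$$
In particular, $\mathbb E\Psi(u)=\psi(u)$.

Cauchy's formula on circles of radius $1$ gives $\mathbb E|Z^{(l)}(\omega)|^2\le36e^{4k}$ for $\omega\in[-1,1]$ and $0\le l\le3$. The function $\varphi$ is $C^2$, piecewise cubic, and supported in $[-1,1]$. So $\varphi Z$ has three square-integrable weak derivatives. Plancherel's identity and the Leibniz rule give
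$$\mathbb E\int(1+u^2)^3\Psi(u)^2\,du\le c\,e^{4k}$$
for an absolute constant $c$. Put $\mathcal I=\int(1+u^2)|\Psi(u)|\,du$. Cauchy–Schwarz and $k\ge1$ give
$$\mathbb E\mathcal I^2\le\pi c\,e^{4k}\le e^{c_1k}$$
for a suitable absolute constant $c_1\ge1$.

By Fourier inversion, $\int\Psi=\varphi(0)Z(0)=1$. Hence $1\le|w|=\|\Psi\|_1\le\mathcal I$. Conditionally on $N$ and the $Y_l$,
$$\mathbb E[w^2(X-\alpha)^2\mid N,Y]=h^2\|\Psi\|_1\int u^2|\Psi(u)|\,du\le h^2\mathcal I^2,$$
$$\mathbb E[w\phi(X)\mid N,Y]=\int\phi(\alpha+hu)\Psi(u)\,du .$$
Taking expectations proves the case $p=1$. Fubini's theorem applies because $\mathbb E\mathcal I<\infty$.

For general $p$, the moment bounds follow from independence. Conditionally on the data, $w\phi(X)$ has expectation $\int\phi(\alpha+hu)\prod_l\Psi_l(u_l)\,du$. Since $1+\|u\|^2\le\prod_l(1+u_l^2)$, Fubini's theorem applies again, and independence gives the stated identity. ∎

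### C.2 Proof of Lemma C.2

Let $R_0=(3B+\eta G)\sqrt n+1$. If $z=\theta^\circ$ or $\|z\|>R_0$, set $\Pi(z)=\theta^\circ$. In the first case the projection is exact, and (C1) follows from nonexpansiveness and Assumption 2.3. In the second case $\|z-z^*\|\ge\max\{1,\operatorname{diam}K\}$. The first bound in (C1) then holds, and the left side of the second is at most $2\|z-z^*\|\le2\|z-z^*\|^2$.

For the remaining $z$, we use the ellipsoid method (Bubeck, 2015, Theorem 2.4). Suppose that a convex body in $\mathbb R^p$ contains a ball of radius $R_1$ and lies in a given ball of radius $R_2$. Suppose that a convex objective is bounded by $B_0$ in absolute value on the body. After $t\ge2p^2\log(R_2/R_1)$ separation and gradient queries, the method returns a feasible point with optimality gap at most
$$\frac{2B_0R_2}{R_1}\,e^{-t/(2p^2)}.$$

Apply this to $\|\theta-z\|^2$ on $K$, with $p=nd$, $R_1=1/B$, $R_2=B\sqrt n$ and $B_0=4R_0^2$. After $O(n^2\log(nT))$ queries, it returns a point $\Pi(z)\in K$ with gap at most $T^{-2}$. Every $\theta\in K$ satisfies
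$$\|\theta-P_K(z)\|^2\le\|\theta-z\|^2-\|P_K(z)-z\|^2 .$$
Thus $\|\Pi(z)-P_K(z)\|\le1/T$, and (C1) again follows from nonexpansiveness and Assumption 2.3.

All players run identical copies of the method. To answer a separation query at $\theta$, player $i$ broadcasts a hyperplane separating $\theta_i$ from $\Omega_i$ if $\theta_i\notin\Omega_i$. Otherwise it broadcasts $g_i(\theta_i)$ and its Jacobian. These messages either certify that $\theta\in K$ or yield a separating hyperplane, which the players select by a fixed rule. Each broadcast takes at most $n$ rounds on a connected graph. This gives the bound on $\tau$. ∎

## D Proofs of the Minimax Rates

**Proof of Corollary 5.1.** For the lower bound, apply Theorem 3.1 with $V=4nT$ and $D=n+\lceil4\log_2T\rceil$. For large $T$ we have $D\le T$. Since $\rho\ge1/T$ and $n^2/(DT)\ge T^{-2}$, the first term of (3) is at least $c_0T^{-2}$. The second term is at most $2^{1-n}\sqrt n\,T^{-3}\le T^{-3}$, which is at most half of the first for large $T$. The claim follows because $D\asymp n+\log T$.

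For the upper bound, apply Theorem 4.1 with $\gamma=\kappa$. Its second term is at most $CT^{6\kappa}\log T$. Since $1-\beta/2=8\kappa$, the claimed rate is at least $T^{7\kappa}/(1+\log T)$, and so it absorbs that term. The statement about the subclass follows from Theorem 3.1(i). ∎

**Proof of Corollary 5.2.** For the upper bound, choose $\gamma$ so that $T^\gamma=V^{1/3}$. Theorem 4.1 gives $\mathcal V\le CV^{2/3}$, which is at most $V$ for large $T$. It also gives
$$\mathcal R\le C\rho n\sqrt{T/(n+\log V)}+CT^{1/3},$$
and the first term dominates for large $T$.

For the lower bound, apply Theorem 3.1 with $\beta=1$ and $D=n+\lceil\log_2V\rceil\le T$. The ratio of the second term of (3) to the first is at most
$$\frac1{c_0\rho}\sqrt{\frac{2+\log_2V}{V}} .$$
This tends to zero as $T\to\infty$, because $V\ge\log^3T$. The claim follows because $D\asymp n+\log V$. ∎
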